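# A SHORT PROOF OF THE TIGHT ERROR BOUNDS FOR UNROLLED PROXIMAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prior shared by related tasks can be learned by unrolling proximal gradient descent and replacing its proximal operator with piecewise linear functions. For $C$ pieces, Zhang and Giannakis (2024) bound the resulting error by $\mathcal O(1/C^2)$ for smooth operators and by $\mathcal O(1/C)$ for Lipschitz ones, and state that both bounds are tight. Their analysis uses two interpolation lemmas and an induction on $C$ with three cases. This paper gives one short argument for both rates. The upper bound comes from the variance of a two-point distribution, and tightness comes from a telescoping sum. The argument recovers the smooth constant, halves the Lipschitz one, and exhibits tasks on which the bound is attained at the network output for every depth and dimension.

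## 1 INTRODUCTION

When a task provides few training data, the prior largely determines what can be learned. Meta-learning estimates this prior from related tasks, for instance in the form of a shared initialization (Finn et al., 2017). Algorithm unrolling (Gregor & LeCun, 2010) allows richer priors, since the steps of the task-level optimizer become trainable. Along these lines, the MetaProxNet method of Zhang & Giannakis (2024), henceforth ZG, unrolls $K$ steps of proximal gradient descent (PGD) and models each coordinate of the proximal operator by a piecewise linear function (PLF).

The main theorem of ZG (Theorem 3.2, formally A.8) and its non-smooth companion (Theorem 3.3, formally B.2) quantify the error of this model. Most of the proof concerns a single step. The smooth interpolation error is bounded by locating its maximizer and integrating in two cases, and a second lemma handles Lipschitz operators. Smooth tightness is proved by induction on the number of pieces, with three cases, the last of which needs a further recursion. Lipschitz tightness and the passage from per-step to $K$-step tightness are asserted without details.

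The present proof differs in three ways.

i) Writing the interpolant as an expectation gives both per-step bounds at once, with no maximizer to locate.

ii) One telescoping identity replaces the induction and all its cases, for both classes of operators.

iii) Quadratic tasks whose gradient step is a constant map carry the same identity to the $K$-step output.

The tools are classical, and the short error recursion and the smooth extremal function are retained from ZG; see App. D for credits. No result of ZG or of spline theory is assumed.

## 2 PROBLEM SETUP

Let $\mathcal L_t$ be the training loss of task $t=1,\dots,T$, with parameters in $\mathbb R^d$ shifted so that the shared initialization is the origin. For a step size $\alpha>0$, the gradient step is $g_t(\boldsymbol\theta):=\boldsymbol\theta-\alpha\nabla\mathcal L_t(\boldsymbol\theta)$. As in ZG, the target regularizer is separable, $\mathcal R^*(\boldsymbol\theta)=\sum_i\mathcal R_i^*(\theta_i)$. Its proximal operator $f$ thus acts on coordinate $i$ by

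$$f_i(z):=\operatorname*{argmin}_{x}\ \frac1{2\alpha}(x-z)^2+\mathcal R_i^*(x).\tag{1}$$

Fix $A>0$ and an integer $C\ge1$, and put $\delta:=A/C$. For $c\in\mathbb Z$, define the knots, cells and midpoints

$$\zeta_c:=-A+2c\delta,\qquad I_c:=[\zeta_{c-1},\zeta_c],\qquad m_c:=\zeta_c-\delta.$$

The cells $I_1,\dots,I_C$ tile $[-A,A]$. At step $k$, the network replaces $f_i$ by the PLF $p_i^k$ that is affine on each of these cells and takes the value $\psi_{i,c}^k$ at $\zeta_c$. Let $p^k$ be the corresponding coordinatewise map, and let $\boldsymbol\Psi$ collect all the $\psi_{i,c}^k$. We call $\boldsymbol\Psi$ *pinned* if $p_i^k(\pm A)=f_i(\pm A)$ for all $i,k$. This is the endpoint constraint in the tightness statements of ZG.

Starting from $\bar{\boldsymbol\theta}_t^0=\check{\boldsymbol\theta}_t^0=\mathbf 0_d$, the exact and unrolled iterations for $k=1,\dots,K$ are

$$\bar{\mathbf z}_t^k=g_t(\bar{\boldsymbol\theta}_t^{k-1}),\qquad\bar{\boldsymbol\theta}_t^k=f(\bar{\mathbf z}_t^k),\tag{2a}$$

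$$\check{\mathbf z}_t^k=g_t(\check{\boldsymbol\theta}_t^{k-1}),\qquad\check{\boldsymbol\theta}_t^k=p^k(\check{\mathbf z}_t^k).\tag{2b}$$

The quantity to be bounded is the normalized output error

$$E_t(\boldsymbol\Psi):=\frac1{\sqrt d}\big\|\bar{\boldsymbol\theta}_t^K-\check{\boldsymbol\theta}_t^K(\boldsymbol\Psi)\big\|_2.$$

## 3 TIGHT ERROR BOUNDS FOR UNROLLED PGD

### 3.1 SMOOTH AND LIPSCHITZ OPERATORS IN ONE NOTATION

The following conditions are Assumptions A.4, A.2, A.3 and A.1 of ZG, respectively. There the domain of $\nabla\mathcal L_t$ is the cube $[-A,A]^d$; here it may be any set.

**Assumption 3.1.** The operator $f$ is $L$-Lipschitz on $[-A,A]^d$.

**Assumption 3.2.** Each $\nabla\mathcal L_t$ is $G_2$-Lipschitz on its domain.

**Assumption 3.3.** The iterations (2) are well defined, and all $\bar{\mathbf z}_t^k,\check{\mathbf z}_t^k$ lie in $[-A,A]^d$.

**Assumption 3.4** (Smooth case only). Each $f_i$ has a $G_1$-Lipschitz derivative on $[-A,A]$.

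Set $(r,M):=(2,G_1)$ in the smooth case and $(r,M):=(1,L)$ in the Lipschitz case, and define

$$\varepsilon:=\frac M2\delta^r=\begin{cases}G_1A^2/(2C^2),&r=2,\\ LA/(2C),&r=1.\end{cases}$$

Let $\kappa$ be the least common Lipschitz constant of the maps $g_t$. Assumption 3.2 gives $\kappa\le1+\alpha G_2$.

### 3.2 UPPER BOUND AND ITS TIGHTNESS

The first theorem shows that one network serves all tasks.

**Theorem 3.5** (Per-step and finite-step errors)**.** *Let Assumptions 3.1 and 3.2 hold, along with Assumption 3.4 if $r=2$. The interpolating choice $\psi_{i,c}^k=f_i(\zeta_c)$ is pinned and satisfies*

$$\max_{z\in[-A,A]}|f_i(z)-p_i^k(z)|\le\varepsilon\quad\text{for all }i,k.\tag{3}$$

*For this choice, and for any other $\boldsymbol\Psi$ satisfying (3), it holds under Assumption 3.3 that*

$$\max_tE_t(\boldsymbol\Psi)\le\varepsilon\sum_{j=0}^{K-1}(L\kappa)^j=\mathcal O(1/C^r),\tag{4}$$

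*where $0^0:=1$.*

Minimizing over $\boldsymbol\Psi$ can only lower the error, so (4) implies the upper bounds in Theorems 3.2 and 3.3 of ZG. Replacing $\kappa$ by $1+\alpha G_2$ gives exactly their explicit bound (46) when $r=2$, and half of their bound (54) when $r=1$. The minimax PLFs used in their proof also satisfy (3), so Assumption 3.3 may be imposed on either those or the interpolants.

The second theorem shows that both bounds are attained, even by the best pinned network.

**Theorem 3.6** (Tightness)**.** *Let $r\in\{1,2\}$, let $M,A,\alpha>0$, and let $C,K,d\ge1$. There exist a separable regularizer and $T=C$ quadratic tasks that satisfy the assumptions of Theorem 3.5 for every $\boldsymbol\Psi$, with $L=rM\delta^{r-1}$, $G_2=1/\alpha$, $\kappa=0$, and $G_1=M$ if $r=2$, such that*

$$\min_{\boldsymbol\Psi\ \mathrm{pinned}}\ \max_{z\in[-A,A]}|f_i(z)-p_i^k(z)|=\varepsilon\quad\text{for all }i,k,\tag{5}$$

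$$\min_{\boldsymbol\Psi\ \mathrm{pinned}}\ \max_tE_t(\boldsymbol\Psi)=\min_{\boldsymbol\Psi\ \mathrm{pinned}}\ \frac1T\sum_{t=1}^TE_t(\boldsymbol\Psi)=\varepsilon.\tag{6}$$

Equation (5) with $r=2$ is the per-step tightness in Theorem A.7 of ZG. Equation (6) is tightness after $K$ steps, since the right side of (4) equals $\varepsilon$ when $\kappa=0$. The constants in the assumptions stay bounded as $C$ grows, so neither rate can be improved. In (6) the tasks share $\boldsymbol\Psi$, as they do in the algorithm; Remark C.1 explains why tightness must be read this way.

The two theorems are proved in Apps. A and B.

## 4 CONCLUSIONS AND OUTLOOK

Both error bounds for unrolled proximal networks, and their tightness, follow from the fact that a PLF averages its values at neighboring knots. The variance of this average gives the upper bound, and an alternating sum of such averages gives the lower bound. Whether the geometric factor in (4) is optimal for a prescribed $\kappa>0$ is a separate question that is not addressed here.

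## REFERENCES

S. Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov*, 13:1–2, 1912.

C. de Boor. *A Practical Guide to Splines*. Springer, revised edition, 2001.

C. de la Vallée Poussin. *Leçons sur l'approximation des fonctions d'une variable réelle*. Gauthier-Villars, 1919.

K. Eckle and J. Schmidt-Hieber. A comparison of deep networks with ReLU activation function and linear spline-type methods. arXiv:1804.02253, 2018.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *Proc. ICML*, 2017.

H. H. Gonska and G. T. Tachev. The second Ditzian–Totik modulus revisited: refined estimates for positive linear operators. *Rev. Anal. Numér. Théor. Approx.*, 32(1):39–61, 2003.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. In *Proc. ICML*, 2010.

R. Gribonval and M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vis.*, 62:773–789, 2020.

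N. Korneichuk. *Exact Constants in Approximation Theory*. Cambridge University Press, 1991.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

M. Unser, A. Goujon, and S. Ducotterd. Controlled learning of pointwise nonlinearities in neural-network-like architectures. arXiv:2408.13114, 2024.

Y. Zhang and G. B. Giannakis. Meta-learning priors using unrolled proximal networks. In *Proc. ICLR*, 2024.

## A PROOF OF THEOREM 3.5

*Proof.* Fix $i$ and $z\in I_c$ with $1\le c\le C$. There is a slope $s$ such that

$$|f_i(x)-f_i(z)-s(x-z)|\le\frac M2|x-z|^r\quad\text{for all }x\in[-A,A].\tag{7}$$

For $r=2$, this is Taylor's inequality with $s=f_i'(z)$. For $r=1$, take $s=L/2$, since the difference quotients of $f_i$ lie in $[0,L]$. They are nonnegative because adding the optimality inequalities of (1) at $x$ and at $z$ gives $(f_i(x)-f_i(z))(x-z)\ge0$.

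Let $Z$ be a random endpoint of $I_c$, distributed so that $\mathbb EZ=z$. The interpolant is affine on $I_c$ and agrees with $f_i$ at its endpoints, so $p_i^k(z)=\mathbb Ef_i(Z)$. Since $z$ is the mean of $Z$,

$$(\mathbb E|Z-z|)^2\le\mathbb E(Z-z)^2\le\mathbb E(Z-m_c)^2=\delta^2.$$

Put $x=Z$ in (7) and average. The linear term vanishes, leaving

$$|p_i^k(z)-f_i(z)|\le\frac M2\,\mathbb E|Z-z|^r\le\varepsilon,$$

which is (3).

Now fix $t$, and let $e_k:=\|\bar{\boldsymbol\theta}_t^k-\check{\boldsymbol\theta}_t^k\|_2/\sqrt d$. By (2), (3) and Assumptions 3.1–3.3,

$$e_k\le\frac{\|f(\bar{\mathbf z}_t^k)-f(\check{\mathbf z}_t^k)\|_2+\|f(\check{\mathbf z}_t^k)-p^k(\check{\mathbf z}_t^k)\|_2}{\sqrt d}\le L\kappa\,e_{k-1}+\varepsilon.$$

Together with $e_0=0$, this gives (4). $\square$

## B PROOF OF THEOREM 3.6

*Proof.* **The operator.** Place an arch of height $\varepsilon$ on each cell, with alternating signs:

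$$w(z):=(-1)^c\,\frac M2\big(\delta^r-|z-m_c|^r\big),\qquad z\in I_c,\ c\in\mathbb Z.$$

Then $w(\zeta_c)=0$ and $w(m_c)=(-1)^c\varepsilon$, and $w$ is Lipschitz with constant $\lambda:=rM\delta^{r-1}/2$. If $r=2$, both one-sided derivatives at $\zeta_c$ equal $(-1)^{c+1}M\delta$, so $w'$ is continuous and $M$-Lipschitz. Hence

$$f_i(z):=\lambda z+w(z),\qquad i=1,\dots,d,$$

is nondecreasing and satisfies Assumption 3.1 with $L=2\lambda$. If $r=2$, it also satisfies Assumption 3.4 with $G_1=M$.

To see that $f_i$ is a proximal operator, take a primitive $F$ of $f_i$, which is convex, and set

$$F^*(x):=\sup_y\{xy-F(y)\},\qquad\mathcal R_i^*(x):=\frac{F^*(x)-x^2/2}{\alpha}.\tag{8}$$

Problem (1) then amounts to minimizing $F^*(x)-xz$. This is at least $-F(z)$, with equality exactly when $y=z$ maximizes the concave function $xy-F(y)$, that is, when $x=f_i(z)$.

**The identity.** Let $\boldsymbol\Psi$ be pinned. The PLF $q(z):=p_i^k(z)-\lambda z$ vanishes at $\pm A$. Its value at a midpoint is the average of its values at the two adjacent knots, so

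$$\sum_{c=1}^C(-1)^cq(m_c)=\sum_{c=1}^C(-1)^c\,\frac{q(\zeta_{c-1})+q(\zeta_c)}2=\frac{(-1)^Cq(A)-q(-A)}2=0.$$

Since $f_i-p_i^k=w-q$, it follows that

$$\sum_{c=1}^C(-1)^c\big(f_i(m_c)-p_i^k(m_c)\big)=C\varepsilon.\tag{9}$$

Some term is therefore at least $\varepsilon$. With (3), this proves (5).

**The tasks.** For $t=1,\dots,C$, let $\mathcal L_t(\boldsymbol\theta):=\|\boldsymbol\theta-m_t\mathbf 1_d\|_2^2/(2\alpha)$ on $\mathbb R^d$. Then $G_2=1/\alpha$ and $g_t\equiv m_t\mathbf 1_d$. Thus $\kappa=0$, Assumption 3.3 holds for every $\boldsymbol\Psi$, and $\bar{\mathbf z}_t^K=\check{\mathbf z}_t^K=m_t\mathbf 1_d$. Applying (9) with $k=K$ in each coordinate gives

$$\sum_{t=1}^C(-1)^t\big(\bar{\boldsymbol\theta}_t^K-\check{\boldsymbol\theta}_t^K\big)=C\varepsilon\,\mathbf 1_d.$$

By the triangle inequality, $\frac1C\sum_tE_t(\boldsymbol\Psi)\ge\varepsilon$ for every pinned $\boldsymbol\Psi$. By (4), the interpolating choice has $\max_tE_t\le\varepsilon$. This proves (6). $\square$

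## C ADDITIONAL REMARKS ON THE BOUNDS

These remarks clarify the statements and are not used in the proofs.

*Remark* C.1 (Order of quantifiers). ZG write the minimum over $\boldsymbol\Psi$ for each fixed $t$. If $\boldsymbol\Psi$ may depend on $t$, this minimum is zero, because the constant PLFs $p_i^k\equiv[\bar{\boldsymbol\theta}_t^k]_i$ reproduce the exact trajectory. For $C\ge2$ it is zero even with pinning. Indeed, either $[\bar{\mathbf z}_t^k]_i=\pm A$, where a pinned PLF is exact, or a free control value can be adjusted to make $p_i^k$ exact at that point. Tightness must therefore concern the uniform per-step error or a $\boldsymbol\Psi$ shared across tasks. Equations (5) and (6) establish both.

*Remark* C.2 (The Lipschitz constant). The per-step bound $AL/C$ in (52) of ZG is described there as tight. Its order is tight, but by (3) and (5) the exact value for proximal operators is $AL/(2C)$. The larger value is attained if the target is not required to be monotone. For $r=1$ the function $2w$ is $L$-Lipschitz, and the derivation of (9) shows that every PLF pinned to $2w$ has error at least $2\varepsilon=AL/C$.

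*Remark* C.3 (Bilevel optimality). In ZG, $\mathcal R^*$ denotes a regularizer that minimizes the validation loss of the regularized task solutions. The instance of App. B fits this interpretation. The minimizer of $\mathcal L_t+\mathcal R^*$ is $f(m_t\mathbf 1_d)$, so $\mathcal R^*$ is optimal for the validation losses $\|\boldsymbol\theta-f(m_t\mathbf 1_d)\|_2^2$.

*Remark* C.4 (One operator for all $C$). The extremal operator depends on $C$, as it does in ZG. For the order $1/C^2$ alone, one fixed operator and two tasks suffice. Take $f_i(z)=\frac{G_1}2\max\{z+A,0\}^2$, which is a proximal operator by (8), and center the two quadratic losses at $m_1\mathbf 1_d$ and $\zeta_1\mathbf 1_d$. Pinning forces $p_i^K(\zeta_1)-2p_i^K(m_1)=0$, whereas $f_i(\zeta_1)-2f_i(m_1)=2\varepsilon$. Hence $2E_1+E_2\ge2\varepsilon$, and $\max_tE_t\ge G_1A^2/(3C^2)$.

## D RELATED WORK

**Unrolled proximal networks:** The model and the theorems reproved here are due to ZG, whose proof is the only earlier one known to us. The recursion at the end of App. A is the standard perturbation argument that they also use. For $r=2$, the operator in App. B agrees on $[-A,A]$ with their example (27) up to an additive constant. The expectation argument replaces their Lemmas A.6 and B.1, and identity (9) replaces the induction in their (32)–(43). The tasks in App. B supply the step from per-step to finite-step tightness.

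**Spline approximation:** The smooth case of (3) is the textbook error bound for linear interpolation (de Boor, 2001), and no novelty is claimed for it. Bounding an approximation error by a variance goes back to Bernstein (1912). It is standard for positive linear operators, which include piecewise linear interpolation; see e.g., Gonska & Tachev (2003). The functions $w$ are scaled Euler splines of degrees one and two, which are classical extremal functions (Korneichuk, 1991). Certifying a lower bound through alternating signs follows de la Vallée Poussin (1919), and (9) is an explicit certificate of this kind for pinned PLFs. The parabola in Remark C.4 is also a classical test function; see e.g., Eckle & Schmidt-Hieber (2018).

**Proximal operators:** The correspondence between proximal operators and convex potentials used in (8) is due to Moreau (1965) for convex regularizers, and to Gribonval & Nikolova (2020) in general. Unser et al. (2024) study learnable linear splines under slope constraints, including splines that are proximal operators. Here monotonicity is what confines the slopes to $[0,L]$, and this lets the smooth and Lipschitz cases share the single inequality (7).
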